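# BREGMAN–GROMOV–WASSERSTEIN CLUSTERING: A SHORT PROOF OF FINITE-LENGTH CONVERGENCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bregman–Gromov–Wasserstein (BGW) clustering fits a prototype graph by alternating entropic mirror steps on a transport plan with a barycenter update. Its iterates are known to have finite length and to converge to a constrained critical point. The existing proof uses nonsmooth Kurdyka–Łojasiewicz theory. We prove the full theorem from two short lemmas and quote only the classical gradient inequality for a real analytic function. Comparison with one trial plan shows that a mirror step lowers the objective by at least a constant times a weighted variance of the gradient. This variance bounds the squared gradient of an unconstrained analytic function, and a single integral then bounds the length of the trajectory. The same argument gives convergence of the plans when the positive transport floor is removed.

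## 1 INTRODUCTION

Gromov–Wasserstein partitioners cluster a graph by transporting its nodes to a small target graph (Xu et al., 2019; Vincent-Cuaz et al., 2022). BGW clustering, introduced by Anonymous (2026), also learns the relations of that target. The main theorem of that paper concerns plans whose entries stay above a floor $\tau>0$. It asserts that the alternating solver travels a finite distance and converges to a critical point.

The original proof follows the Kurdyka–Łojasiewicz (KŁ) scheme of Attouch et al. (2013) and Bolte et al. (2018). It adds the constraints to the objective as indicators and invokes the gradient inequality for nonsmooth subanalytic functions (Bolte et al., 2007). It then constructs a small subgradient at the end of each block of updates and applies a block version of an abstract convergence lemma.

We look instead at the first step of each block. The prototype relation is exactly optimal at that moment, so only the gradient in the plan needs to be controlled. It is enough to control its variance under the mass lying above the floor.

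Our contributions are the following.

1. We prove the convergence theorem under its original hypotheses, for any fixed number of inner steps and for both the full and the diagonal model. We use no subanalytic sets, subdifferential calculus, or abstract convergence theorem.
2. We show that the argument also applies at $\tau=0$. The plans have finite length, and the entire conclusion holds whenever no cluster becomes empty in the limit.

## 2 THE BGW MODEL AND ITS UPDATES

### 2.1 OBJECTIVE AND FEASIBLE SET

Fix positive masses $\mu_1,\dots,\mu_N$ with sum $1$, relations $D_{ij}\in[m,M]\subset(0,\infty)$, and $\lambda\in\mathbb R$. Let $\varphi$ be real analytic near $[m,M]$, with $\varphi''>0$ on $[m,M]$. Put $B_\varphi(a,b)=\varphi(a)-\varphi(b)-\varphi'(b)(a-b)$. Unmarked norms and inner products are Frobenius. The objective is

$$F(\pi,D')=\sum_{i,j,k,l}B_\varphi(D'_{kl},D_{ij})\,\pi_{ik}\pi_{jl}-\lambda\|\pi\|^2. \tag{1}$$

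For $0<\tau<\min_i\mu_i/K$, the pair $z=(\pi,D')$ ranges over the compact convex set $Z_\tau=\mathcal C_\tau\times\mathcal D$, where

$$\mathcal C_\tau=\Big\{\pi\in\mathbb R^{N\times K}:\ \sum_k\pi_{ik}=\mu_i,\ \ \pi_{ik}\ge\tau\Big\},\qquad \mathcal D=[m,M]^{K\times K}.$$

### 2.2 PROTOTYPE UPDATE

With cluster masses $s_k=\sum_i\pi_{ik}$, the update is $D'\leftarrow h(\pi)$, where

$$h_{kl}(\pi)=(\varphi')^{-1}\Big(\frac{\sum_{i,j}\pi_{ik}\pi_{jl}\,\varphi'(D_{ij})}{s_ks_l}\Big). \tag{2}$$

The fraction is an average of values of $\varphi'$ on $[m,M]$, so $h(\pi)\in\mathcal D$. The fraction is smooth on $\mathcal C_\tau$ because $s_k\ge N\tau$, and $(\varphi')^{-1}$ has bounded derivative. Hence $h$ is Lipschitz on $\mathcal C_\tau$.

Differentiating (1) gives $\partial F/\partial D'_{kl}=s_ks_l\big(\varphi'(D'_{kl})-\varphi'(h_{kl}(\pi))\big)$, which has the sign of $D'_{kl}-h_{kl}(\pi)$. Therefore

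$$F(\pi,h(\pi))=\min_{D'\in\mathcal D}F(\pi,D'),\qquad \nabla_{D'}F(\pi,h(\pi))=0. \tag{3}$$

### 2.3 MIRROR STEP WITH A FLOOR

Let $\mathrm{KL}(y\|p)=\sum_{ik}y_{ik}\log(y_{ik}/p_{ik})$ and fix $\varepsilon>0$. At fixed $D'$, a mirror step sends the plan $p$ to

$$q=\arg\min_{y\in\mathcal C_\tau}\big\{\langle G,y-p\rangle+\varepsilon\,\mathrm{KL}(y\|p)\big\},\qquad G=\nabla_\pi F(p,D'). \tag{4}$$

With logarithm and division taken entrywise, its first-order optimality condition is

$$\langle G+\varepsilon\log(q/p),\,y-q\rangle\ge0\qquad\text{for all }y\in\mathcal C_\tau. \tag{5}$$

The solver starts from a positive plan $\pi^0$ and $D'^0\in\mathcal D$. Block $t$ takes $n_{\rm inner}$ mirror steps at fixed $D'^t$, leading from $\pi^t$ to $\pi^{t+1}$. It then sets $D'^{t+1}=h(\pi^{t+1})$. Write $z^t=(\pi^t,D'^t)$.

## 3 CONVERGENCE WITH AND WITHOUT THE FLOOR

Every feasible plan has $\pi_{ik}\le u_i:=\mu_i-(K-1)\tau\le1$. Set $\|\Delta\|_u^2=\sum_{ik}\Delta_{ik}^2/u_i$, so that $\|\Delta\|_u\ge\|\Delta\|$. Since $F$ is quadratic in $\pi$, the operator $H(D')=\frac12\nabla_\pi^2F$ does not depend on $\pi$. The relative curvature $L_{\rm rel}(D',\lambda)$ of Anonymous (2026) is the least $L\ge0$ such that

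$$\langle\Delta,H(D')\Delta\rangle\le\tfrac L2\|\Delta\|_u^2\qquad\text{for every }\Delta\text{ with zero row sums}. \tag{6}$$

A point $z^\star\in Z_\tau$ is a *constrained critical point* if $\langle\nabla F(z^\star),z-z^\star\rangle\ge0$ for all $z\in Z_\tau$. As $F$ is smooth and $Z_\tau$ is convex, this is the original condition $0\in\partial\Phi_\tau(z^\star)$, where $\Phi_\tau$ is $F$ plus the indicator of $Z_\tau$.

### 3.1 FINITE-LENGTH CONVERGENCE

**Theorem 1** (Convergence of the alternating solver). *Fix $n_{\rm inner}\ge1$ and $\lambda$, and suppose $\sup_tL_{\rm rel}(D'^t,\lambda)\le\ell<2\varepsilon$. Then*

$$\sum_{t\ge0}\big(\|\pi^{t+1}-\pi^t\|+\|D'^{t+1}-D'^t\|\big)<\infty,$$

*and $z^t$ converges to a constrained critical point.*

This contains Theorem 1 of Anonymous (2026), which assumes $\ell<\varepsilon$. The extra factor $2$ comes from a symmetrized descent estimate that also appears in Propositions 5–6 of that paper. Appendices A–B give the proof.

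**Corollary 1** (Diagonal model). *Fix the off-diagonal entries of $D'$ at values for which all costs in (1) are finite, and update only the diagonal by (2). Then Theorem 1 holds with $\mathcal D=[m,M]^K$.*

### 3.2 ZERO-FLOOR CONVERGENCE

Anonymous (2026) leaves the long-run behavior at $\tau=0$ open. The same proof gives a partial answer (Appendix C).

**Corollary 2** (No floor). *Let $\tau=0$, let $\pi^0$ be positive, and keep the other hypotheses of Theorem 1. Then $\sum_t\|\pi^{t+1}-\pi^t\|<\infty$. If every column of $\lim_t\pi^t$ has positive mass, all conclusions of Theorem 1 hold on $Z_0$.*

## 4 RELATED WORK AND DISCUSSION

The only earlier proof of the BGW theorem that we know is that of Anonymous (2026). Table 1 compares the two arguments. Both rely on a gradient inequality. The one we quote is the smooth, unconstrained special case of the one quoted there, and it makes no reference to an algorithm.

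Table 1: Ingredients of the two proofs. Numbers in the middle column refer to Anonymous (2026).

| Task | Original proof | This proof |
|---|---|---|
| Gradient inequality | Nonsmooth subanalytic theory (Proposition 3) and a quoted uniformization lemma | Classical inequality, chain rule, finite cover |
| Gradient bound | Normal-cone subgradient and Lipschitz estimates across a block, with constant $\varepsilon/\tau$ (Lemma 2) | One trial plan at one step |
| Summation | Two-term recursion and its block variant (Lemma 3) | One integral |
| Criticality | Closedness of the limiting subdifferential | Limit in (5) |

**Analytic descent methods.** The summation by an integral is Łojasiewicz's argument in the discrete form of Absil et al. (2005). Uschmajew (2015) applied this approach to alternating least squares. Schneider & Uschmajew (2015, Proposition 2.2) transfer the classical inequality to constrained sets through analytic parametrizations. Anagnostides et al. (2026) apply it across the faces of a polytope for a continuous-time dynamics. Parametrizing a simplex by squares is standard; see Levin et al. (2022) and Ouyang (2025).

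**Entropic iterations.** The argument closest to ours is that of Salek & Hayashi (2026, Theorem 2.4). They prove finite length in square-root coordinates for a multiplicative iteration on a simplex, using its closed form and the subanalytic gradient inequality. Our Corollary 2 parallels their result, including the surviving-mass condition and the final criticality argument. Chen & So (2026) obtain convergence of entropic iterations from a scaled KŁ property, and Chen et al. (2026) give a general framework for Bregman proximal methods.

With a floor, the BGW step is no longer purely multiplicative. Moreover, an entry that leaves the floor by $\delta$ moves by order $\sqrt\delta$ in square-root coordinates. We therefore use squares only to obtain an inequality at a single point, and we measure length and test criticality in the original variables. Our trial plan is a step along the replicator direction. That this direction improves a potential at the rate of a variance is Fisher's theorem of natural selection (see Hofbauer & Sigmund, 1998). Our contribution is the combination of these ideas, in which one comparison handles the floor and the alternation together.

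## 5 CONCLUSION

The decrease of the BGW objective over one block controls both the distance traveled and a variance of the gradient at the start of the block. Together with the classical gradient inequality, these two bounds give finite length.

The argument gives no explicit Łojasiewicz exponent, and we do not revisit the residual-rate or consistency statements of Anonymous (2026). At $\tau=0$ with a vanishing cluster, we prove neither convergence of $D'^t$ nor criticality.

## APPENDIX

Appendix A proves two independent lemmas. Appendix B deduces Theorem 1 and Corollary 1 from them. Appendix C treats the zero floor and is not needed for the theorem.

## A TWO LEMMAS: GRADIENT INEQUALITY AND DESCENT

### A.1 QUOTED RESULT AND NOTATION

**Gradient inequality** (Łojasiewicz, 1963; for a proof see Feehan, 2019, Theorem 1). *If $g$ is real analytic near $a\in\mathbb R^n$, there are $\theta\in(0,1)$, $C>0$, and an open neighborhood of $a$ on which $|g-g(a)|^\theta\le C\|\nabla g\|$.*

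For $z=(p,D')\in Z_\tau$, let $G=\nabla_\pi F(z)$. The mass above the floor is $w_{ik}=p_{ik}-\tau\ge0$, with row sums $b_i=\mu_i-K\tau\in(0,1]$. Define the centered gradient and its weighted variance by

$$R_{ik}=G_{ik}-\frac1{b_i}\sum_lw_{il}G_{il},\qquad V(z)=\sum_{ik}w_{ik}R_{ik}^2.$$

The centering gives

$$\sum_kw_{ik}R_{ik}=0\quad\text{for each }i,\qquad\text{and hence}\qquad\sum_{ik}w_{ik}R_{ik}G_{ik}=V(z). \tag{7}$$

### A.2 WHY THE VARIANCE CONTROLS THE OBJECTIVE

**Lemma 1** (Variance inequality). *For each $\bar F\in\mathbb R$ there are $\theta\in(0,1)$ and $C,\eta>0$ such that*

$$|F(z)-\bar F|^\theta\le C\sqrt{V(z)}$$

*whenever $z=(p,h(p))$ with $p\in\mathcal C_\tau$ and $|F(z)-\bar F|<\eta$.*

*Proof.* **Step 1 (squares).** For $x\in\mathbb R^{N\times K}$ with nonzero rows, put

$$P(x)_{ik}=\tau+b_i\frac{x_{ik}^2}{\sum_lx_{il}^2},\qquad g(x,D')=F(P(x),D').$$

The function $g$ is analytic near the compact set $S=\{x:\text{every row has norm }1\}\times\mathcal D$. Given $z=(p,h(p))$, take $x_{ik}=\sqrt{w_{ik}/b_i}$. Then $(x,h(p))\in S$ and $P(x)=p$. At this point $\nabla_{D'}g=0$ by (3), and the chain rule gives

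$$\frac{\partial g}{\partial x_{ik}}=2b_ix_{ik}\Big(G_{ik}-\sum_lx_{il}^2G_{il}\Big)=2b_ix_{ik}R_{ik}.$$

Thus $g=F(z)$ and $\|\nabla g\|^2=4\sum_{ik}b_iw_{ik}R_{ik}^2\le4V(z)$ there.

**Step 2 (finite cover).** Cover the compact set $S\cap\{g=\bar F\}$ by finitely many neighborhoods from the gradient inequality. Let $\theta$ and $C_0$ be the largest of their exponents and constants. The uncovered part of $S$ is compact, so $|g-\bar F|\ge\eta$ on it for some $\eta\in(0,1]$. A point of $S$ with $|g-\bar F|<\eta$ is therefore covered. Since $\eta\le1$, it satisfies $|g-\bar F|^\theta\le C_0\|\nabla g\|$. By Step 1, we may take $C=2C_0$. ∎

### A.3 DESCENT IN ONE MIRROR STEP

**Lemma 2** (One-step decrease). *Let $0\le\ell<2\varepsilon$. There is $c>0$ such that every step (4) from a point $(p,D')\in Z_\tau$ with $L_{\rm rel}(D',\lambda)\le\ell$ satisfies*

$$F(p,D')-F(q,D')\ge c\,\max\big\{\|q-p\|^2,\ V(p,D')\big\}.$$

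*Proof.* Write $\Gamma=\langle G,p-q\rangle$ and $V=V(p,D')$.

**Step 1 (displacement).** Take $y=p$ in (5). The logarithm has slope at least $1/u_i$ on $(0,u_i]$, so

$$\Gamma\ge\varepsilon\langle\log q-\log p,\,q-p\rangle\ge\varepsilon\|q-p\|_u^2\ge\varepsilon\|q-p\|^2.$$

Since $F$ is quadratic in the plan, (6) now gives

$$F(p,D')-F(q,D')\ge\Gamma-\frac\ell2\|q-p\|_u^2\ge\Big(1-\frac\ell{2\varepsilon}\Big)\Gamma.$$

**Step 2 (trial plan).** By compactness, we can fix $0<\alpha\le1/(2\varepsilon)$ with $\alpha|R_{ik}|\le1$ throughout $Z_\tau$. Set

$$y_{ik}=p_{ik}-\alpha w_{ik}R_{ik}.$$

By (7), $y$ has the same row sums as $p$, and $\langle G,y-p\rangle=-\alpha V$. Also $y_{ik}-\tau=w_{ik}(1-\alpha R_{ik})\ge0$, so $y\in\mathcal C_\tau$. From $\log a\le a-1$, the equal row sums, and $w_{ik}\le p_{ik}$, we get

$$\mathrm{KL}(y\|p)\le\sum_{ik}\frac{(y_{ik}-p_{ik})^2}{p_{ik}}\le\alpha^2V.$$

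The minimizer $q$ does at least as well as $y$ in (4), and $\mathrm{KL}(q\|p)\ge0$. Hence $-\Gamma\le-\alpha V+\varepsilon\alpha^2V$, which gives $\Gamma\ge\alpha V/2$.

The lemma follows with $c=\big(1-\frac{\ell}{2\varepsilon}\big)\min\{\varepsilon,\alpha/2\}$. ∎

## B THE ALTERNATING SEQUENCE

*Proof of Theorem 1.* We consider only $t\ge1$, so that $z^t=(\pi^t,h(\pi^t))\in Z_\tau$.

**Step 1 (one block).** By Lemma 2 and (3), no update increases $F$. Since $Z_\tau$ is compact, $F(z^t)$ decreases to a finite limit $\bar F$. Put

$$r_t=F(z^t)-\bar F,\qquad d_t=\sqrt{r_t-r_{t+1}}.$$

Each mirror step of block $t$ lowers $F$ by at most $d_t^2$. By Lemma 2, each has length at most $d_t/\sqrt c$. The first of them starts at $z^t$, so Lemma 2 also gives $\sqrt{V(z^t)}\le d_t/\sqrt c$.

**Step 2 (summation).** Lemma 1 now gives $r_t^\theta\le C_1d_t$ for all $t$ from some index $T$ on, with $C_1=C/\sqrt c$. For such $t$ with $r_t>0$,

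$$d_t\le C_1\frac{d_t^2}{r_t^\theta}=C_1\frac{r_t-r_{t+1}}{r_t^\theta}\le C_1\int_{r_{t+1}}^{r_t}r^{-\theta}\,dr.$$

If $r_t=0$, then $d_t=0$. Hence $\sum_{t\ge T}d_t\le C_1r_T^{1-\theta}/(1-\theta)<\infty$. The mirror steps of block $t$ have total length at most $n_{\rm inner}d_t/\sqrt c$. So the plans, inner iterates included, have finite length and converge to some $\pi^\star\in\mathcal C_\tau$.

**Step 3 (the limit).** Because $h$ is Lipschitz, $D'^t=h(\pi^t)$ also has finite length, and $z^t\to z^\star=(\pi^\star,h(\pi^\star))$. Apply (5) to the first step of block $t$ and let $t\to\infty$. Both $p$ and $q$ tend to the positive matrix $\pi^\star$, so $\log(q/p)\to0$. Therefore

$$\langle\nabla_\pi F(z^\star),\,y-\pi^\star\rangle\ge0\qquad\text{for all }y\in\mathcal C_\tau.$$

Finally, $\nabla_{D'}F(z^\star)=0$ by (3). Thus $z^\star$ is a constrained critical point. ∎

*Proof of Corollary 1.* Regard only the diagonal of $D'$ as a variable. The fixed entries contribute a quadratic polynomial in $\pi$ to (1). Hence $F$ is still analytic, it is still quadratic in $\pi$, and (3) holds for the free entries. The proofs above apply unchanged. ∎

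## C DETAILS FOR THE ZERO FLOOR

*Proof of Corollary 2.* **Step 1 (plans).** At $\tau=0$, the step (4) is

$$q_{ik}=\mu_i\,\frac{p_{ik}e^{-G_{ik}/\varepsilon}}{\sum_lp_{il}e^{-G_{il}/\varepsilon}}. \tag{8}$$

All iterates are therefore positive, and (2), (3) and (5) are valid along the sequence. The function $F$ is analytic near the compact set $Z_0$, and $R$ is bounded on $Z_0$. So the proofs of Lemmas 1 and 2 apply to every positive $p\in\mathcal C_0$, with constants independent of $p$. Steps 1–2 of Appendix B then show that the plans, inner iterates included, have finite length and converge to some $\pi^\star$.

**Step 2 (nonempty clusters).** Suppose every column of $\pi^\star$ has positive mass. Then $h$ is Lipschitz near $\pi^\star$ in $\mathcal C_0$. Hence $z^t$ has finite length and tends to $z^\star=(\pi^\star,h(\pi^\star))$, where $\nabla_{D'}F=0$.

The gradients in (8) tend to $G^\star=\nabla_\pi F(z^\star)$. Suppose $G^\star_{ik}>G^\star_{il}$. Successive mirror steps multiply $\pi_{ik}/\pi_{il}$ by factors tending to $e^{-(G^\star_{ik}-G^\star_{il})/\varepsilon}<1$. This ratio therefore tends to zero, and so $\pi^\star_{ik}=0$. Each row of $\pi^\star$ is thus supported on the smallest entries of the corresponding row of $G^\star$. It follows that $\langle G^\star,y-\pi^\star\rangle\ge0$ for all $y\in\mathcal C_0$, so $z^\star$ is a constrained critical point. ∎
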